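# The Exact Price of Weight Decomposition: Optimal Training of DoRA-Type Adapters via Gain Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weight-decomposed adapters such as DoRA and DoRAN give each neuron a trainable gain on top of a low-rank update. We determine how much of this extra capacity an efficient training method can use. Consider least squares on one layer, with arbitrary pre-trained weights and data. Allow an algorithm rank $cr+1$, and compare its excess loss over full fine-tuning with that of the best rank-$r$ adapter. Under the Small Set Expansion Hypothesis, the best ratio attainable in polynomial time is **exactly $c/(c-1)$ for every $c\ge2$**, and it is infinite for $c<2$. The upper bound is unconditional. It comes from a preconditioned gradient method that injects noise into each gain, with variance matched to that neuron's residual. The method needs no incoherence or special initialization, and it respects any prescribed cap on the gains, which controls DoRA's exploding gradients. Its guarantee extends to several layers and to nonconvex losses with restricted strong convexity.

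## 1 Introduction

LoRA [1] fine-tunes a weight matrix through a low-rank update. DoRA [2] also normalizes each adapted column and learns its magnitude. Diep et al. [3] point out that this normalization makes gradients explode when a column is small. Their method, DoRAN, adds an offset $\tau$ to the denominator and generates the factors with an auxiliary network. They ask whether normalization and low-rank adaptation can be combined in a way that is stable and still expressive.

Their estimation theorems concern a mixture-of-experts surrogate and assume that a global least-squares minimizer is available. For LoRA on a linear layer, one singular value decomposition finds that minimizer. With weight decomposition this is no longer so, and capacity that training cannot reach is of no use. We therefore ask:

> **(Q)** *How close to the best rank-$r$ weight-decomposed adapter can efficient and stable training get, given rank $R$?*

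For least squares the answer is a single curve, which does not depend on $\tau$.

> **Contributions.**
>
> - **An algorithm.** For every pre-trained matrix, every data set and every $R>2r$, it attains the ratio $R/(R-r)$ to arbitrary accuracy. For a loss with restricted condition number $\kappa$, it attains $R/(R-\kappa r)$ once $R>2\kappa r$ (Theorem 2).
> - **Matching hardness at every rank budget.** Under the Small Set Expansion Hypothesis, no efficient method improves on this curve for least squares. In particular, no constant-factor increase in rank closes the gap to the best rank-$r$ adapter (Theorems 1 and 3).
> - **Stability.** Every iterate obeys a chosen bound on gradient amplification. Under a condition on the pre-trained weights alone, such iterates compete with all rank-$r$ DoRA adapters, however close these are to the singularity (Corollary 1).

The closest earlier polynomial-time guarantee without incoherence [4] corresponds to an identity pre-trained matrix and whitened data, and has additive error. Appendix A discusses earlier work and the ideas we borrow.

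## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the operator norm. For $Y\succ0$, let $\langle u,v\rangle_Y=u^\top Yv$ and $\|u\|_Y^2=\langle u,u\rangle_Y$. Eigenvalues $\lambda_i$ and singular values $\sigma_i$ are listed in decreasing order. The matrix $[P]_R$ is a best rank-$R$ approximation of $P$. For symmetric $C$, the matrix $\max(I,C)$ is obtained by raising every eigenvalue below one to one.

**LoRA, DoRA and DoRAN.** Let $W_0\in\mathbb R^{d\times k}$ have columns $w_1,\dots,w_k$, one for each neuron. Given $B\in\mathbb R^{d\times r}$ and $A=[a_1,\dots,a_k]\in\mathbb R^{r\times k}$, DoRAN replaces $w_j$ by
$$\gamma_j\,(w_j+Ba_j),\qquad \gamma_j=\frac{m_j}{\|w_j+Ba_j\|+\tau}.$$
DoRA is the case $\tau=0$. We call $\gamma_j$ the *gain* of neuron $j$. For an interval $\mathcal I\ni1$, define
$$\mathcal A_r(\mathcal I)=\{W_0\operatorname{diag}(\gamma)+L:\ \gamma\in\mathcal I^k,\ \operatorname{rank}L\le r\}.$$

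Every rank-$r$ adapter with gains in $\mathcal I$ lies in this set, however its factors are generated. Conversely, a member with nonzero gains is realized for any $\tau>0$ by taking $BA=L\operatorname{diag}(\gamma)^{-1}$ and $m_j=\gamma_j(\|w_j+Ba_j\|+\tau)$. Members with zero gains are limits of these. This description of DoRA appears in [5, Proposition II.8]. LoRA corresponds to $\mathcal I=\{1\}$.

## 3 Methodology

**Motivations.** The offset removes a division by zero. It does not remove bad local minima, and neither does extra rank.

**Proposition 1.** *Let $W_0=I_d$ and $f(W)=\frac12\|W-I-e_1e_2^\top\|^2$, so that rank-one LoRA attains zero loss. For every $1\le R\le d-2$ and every $\tau\ge0$, fixed or trainable, rank-$R$ DoRAN has a local minimum with loss $f(W_0)$.*

All proofs are in Appendix B.

### 3.1 Training with matched gain noise

We scale the loss $f$ so that its gradient is 1-Lipschitz. The method maintains a preconditioner $C\succeq I$ with $\operatorname{rank}(C-I)\le R$.

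> **Algorithm 1.** The inputs are a rank $R$, a compact interval $\mathcal I\ni1$, a step $\eta$, and integers $T,K$. Set $C=I$ and perform $T$ rounds.
>
> 1. **Fit.** Set $Y=C^{-1}$ and $W=W_0$. Repeat $K$ times:
> $$Z=W-\nabla f(W),\qquad \gamma_j=\arg\min_{\gamma\in\mathcal I}\|z_j-\gamma w_j\|_Y,$$
> $$P=Z-W_0\operatorname{diag}(\gamma),\qquad W\leftarrow W_0\operatorname{diag}(\gamma)+(I-Y)P.$$
> 2. **Record** the candidate $W_0\operatorname{diag}(\gamma)+[P]_R$.
> 3. **Inject noise.** Put $s_j=\|p_j\|_Y^2$ and $S=\sum_js_j$. Stop if $S=0$. Otherwise set
> $$\Omega_j=p_jp_j^\top+\frac{s_j}{\|w_j\|_Y^2}\,w_jw_j^\top,\qquad C'=C+\frac\eta S\sum_j\Omega_j.$$
> 4. **Compress.** Set $C\leftarrow\max\big(I,\ C'/\lambda_{R+1}(C')\big)$.
>
> Return the candidate $\widehat W$ of smallest loss.

Here $z_j$ and $p_j$ are the columns of $Z$ and $P$. If $w_j=0$, take $\gamma_j=1$ and omit all terms involving $w_j$. If $R\ge d$, read $\lambda_{R+1}$ as $1$.

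**Noise injection.** Suppose we perturb $\gamma_j$ by centered noise of variance $s_j/\|w_j\|_Y^2$. The perturbed column $p_j$ then has second moment $\Omega_j$. The algorithm uses this expectation, so it is deterministic.

A better adapter can improve neuron $j$ in two ways. Its low-rank part can point along the residual $p_j$. It can also nearly cancel $w_j$, so that a change of gain amplifies what remains. The residual does not reveal the second possibility, and the noise gives it the same weight as the first.

### 3.2 Gradient analysis

The Jacobian of $v\mapsto m_jv/(\|v\|+\tau)$ multiplies directions orthogonal to $v$ by $\gamma_j$, and the radial direction by $\gamma_j\tau/(\|v\|+\tau)$ [3, Section 3.2]. A bound on the gains is therefore a bound on how much the normalization amplifies gradients. Since $I-Y$ has rank at most $R$, every iterate of Algorithm 1 lies in $\mathcal A_R(\mathcal I)$ and obeys the chosen bound.

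The next proposition gives the cost of such a bound in expressivity.

**Proposition 2.** *Suppose $k>r$ and every $d\times(r+1)$ submatrix of $W_0$ has $\sigma_{r+1}\ge\sigma>0$. Then every $W$ in the closure of $\mathcal A_r(\mathbb R)$ lies in $\mathcal A_{2r}([1-b,1+b])$, where $b=\|W-W_0\|_{\rm op}/\sigma$.*

*The rank $2r$ is sharp. For $W_0=I_{3r}$, some $W$ in that closure is at distance at least $1/(1+b)$ from $\mathcal A_{2r-1}([1-b,1+b])$, for every $b\ge0$.*

## 4 Theoretical Analysis

**Problem setup.** Fix a compact interval $\mathcal I\ni1$. Let $f$ be bounded below, with 1-Lipschitz gradient. We assume restricted strong convexity: for some $\alpha=1/\kappa\in(0,1]$,
$$f(V)\ge f(W)+\langle\nabla f(W),V-W\rangle+\tfrac\alpha2\|V-W\|^2\qquad\text{for all }V,W\in\mathcal A_R(\mathcal I).\tag{1}$$
The loss need not be convex elsewhere. Define the excess loss over full fine-tuning, and its best value at rank $r$, by
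$$\mathcal E(W)=f(W)-\inf f,\qquad \mathrm{OPT}_r=\inf_{W\in\mathcal A_r(\mathcal I)}\mathcal E(W).$$

**Arbitrary data.** Let $f(W)=\sum_i\ell_i(W^\top x_i)$, where each $\ell_i$ is 1-smooth and $\alpha$-strongly convex in the output. Write the data matrix as $X=U\widetilde X$, where $U$ has orthonormal columns and $\widetilde X$ has full row rank. As a function of $\widetilde XW$, the loss is 1-smooth and $\alpha$-strongly convex. Multiplication by $\widetilde X$ maps the adapters of $W_0$ onto those of $\widetilde XW_0$, with the same gains and rank bound.

We may therefore run the algorithm on $\widetilde XW_0$ and pull the result back. So $\kappa$ does not depend on the data, and **least squares always has $\kappa=1$**. This reduction is available because our results place no condition on the pre-trained matrix.

**The optimal ratio.** Let $\mathcal I$ have rational endpoints and positive length, and let $c\ge1$ be rational. Call $\rho$ *achievable at $c$* if some algorithm does the following. Given a rational least-squares instance, a rank $r\ge1$ and $\delta>0$, it returns
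$$\widehat W\in\mathcal A_{\lfloor cr\rfloor+1}(\mathcal I)\quad\text{with}\quad\mathcal E(\widehat W)\le\rho\,\mathrm{OPT}_r+\delta,$$
in time polynomial in the input size and $\log(1/\delta)$. Let $\rho^*(c)$ be the infimum of the achievable ratios.

### 4.1 Limits on every efficient method

We abbreviate the Small Set Expansion Hypothesis [6] as SSEH, and take it to include $\mathrm P\ne\mathrm{NP}$.

**Theorem 1.**

*(a) If some finite ratio is achievable at $c<2$, then Minimum Vertex Cover has a polynomial-time approximation with a constant factor below two.*

*(b) Under SSEH, $\rho^*(c)\ge c/(c-1)$ for every $c>1$.*

*Both statements hold even if the algorithm may use arbitrary real gains.*

Khot and Regev [7] rule out the approximation in (a) under the Unique Games Conjecture, which follows from SSEH [6]. A recent preprint [8] rules it out assuming only $\mathrm P\neq\mathrm{NP}$.

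The theorem constrains the returned weight. It therefore applies to every offset, auxiliary network, initialization and optimizer.

### 4.2 Gain noise attains the limit

**Theorem 2.** *Let $W_0$ be arbitrary and assume (1). Let $r\ge1$, $R>2\kappa r$, $0<\varepsilon\le1-2\kappa r/R$ and $\delta>0$. Put*
$$\Delta=2\kappa\|\nabla f(W_0)\|,\qquad\Lambda=\Delta+\operatorname{length}(\mathcal I)\,\|W_0\|,\qquad \ell=\log\Big(2+\frac{12k\Lambda^2}{\varepsilon\delta}\Big).$$
*With $\eta=\varepsilon/(12\kappa)$, $T=\lceil48\kappa^2r\ell/\varepsilon^2\rceil$ and $K=\lceil2\kappa\ell\rceil$, Algorithm 1 returns $\widehat W\in\mathcal A_R(\mathcal I)$ such that*
$$\mathcal E(\widehat W)\le\frac{\mathrm{OPT}_r+\delta}{1-\kappa r/R-\varepsilon}.$$

The number of gradient evaluations is logarithmic in $1/\delta$, in the number of neurons and in the range of the gains. Together, Theorems 1 and 2 give our main result.

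**Theorem 3.** *Under SSEH, for every gain interval of positive length,*
$$\rho^*(c)=\begin{cases}\infty,&1\le c<2,\\[2pt] \dfrac{c}{c-1},&c\ge2.\end{cases}$$
*The upper bound is unconditional.*

For LoRA, the ratio is already one at $c=1$. Any freedom in the gains, however small, produces the whole curve above.

We can also compete with adapters whose gains are unbounded, while keeping our own gains bounded.

**Corollary 1.** *Let $W_0$ be as in Proposition 2, set $\mathcal I=[1-\Delta/\sigma,\,1+\Delta/\sigma]$, and assume (1). If $R>4\kappa r$ and $0<\varepsilon\le1-4\kappa r/R$, then Algorithm 1, tuned for rank $2r$, returns $\widehat W\in\mathcal A_R(\mathcal I)$ with*
$$\mathcal E(\widehat W)\le\frac{\inf_{\mathcal A_r(\mathbb R)}\mathcal E+\delta}{1-2\kappa r/R-\varepsilon}.$$

**Several layers.** Place the adapted matrices, such as all query and value projections, on the diagonal of one block matrix. Restrict $f$ and $\mathcal A_r$ to block-diagonal matrices. Each step of Algorithm 1 preserves this structure when $[P]_R$ is formed from blockwise singular vectors, and the proof of Theorem 2 is unchanged. The ranks $r$ and $R$ are then totals over layers. The algorithm thus competes with the best allocation of rank without being given it.

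## 5 Conclusion

For least squares, doubling the rank of a weight-decomposed adapter buys a factor-two guarantee, and further rank improves it along the curve $c/(c-1)$. Under SSEH no efficient method does better. The method that attains this curve perturbs the gains, which are also the quantities that DoRAN's offset acts on.

**Limitations and future works.** The lower bounds are worst-case, and Theorem 1(b) is conditional. Its instances have polynomial bit length but very large entries. We prove optimality only for $\kappa=1$, and we do not claim that deep networks satisfy (1) globally. Corollary 1 pays one doubling of the rank for stability and another for tractability, and we do not know whether one doubling can serve both purposes. We report no experiments.

---

# Supplement

## A Related Works

**Theory of adapters.** Landscape guarantees for LoRA under restricted curvature appear in [9, 10]. They do not cover trainable gains. The set of DoRA weights is described in [5]. We use none of the estimation theorems of [3].

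**Diagonal plus low rank.** With $W_0=I$ and whitened inputs, our least-squares problem is diagonal-plus-low-rank approximation. Convex relaxation recovers exact decompositions under a coherence condition [11], and positive semidefinite variants are NP-hard [12]. Musco, Musco and Woodruff [4] obtain rank $O(r/\varepsilon)$ in polynomial time, with additive error $\varepsilon$ times the squared norm of the target. They also give a fixed-parameter algorithm with relative error. Proposition 2 is a variant of their observation that a low-rank matrix has few dominant diagonal entries.

In fine-tuning, the columns of $\widetilde XW_0$ can be strongly correlated and can far outnumber the dimension. Theorem 2 covers this case, and Theorem 1(b) uses exactly such correlations.

**Sources of the techniques.** Algorithm 1 belongs to the family of iteratively reweighted least squares methods, where smoothing at the $(R+1)$st singular value is standard [13]. Charging a shrinkage step to $R$ directions, of which a comparator occupies only $r$, follows the analysis of Frequent Directions [14]. Adaptive regularization was used in [15] to obtain rank linear in $\kappa$, without gains. Giving $p_j$ and $w_j$ equal weight is an analogue of taking both endpoints of an edge in the matching algorithm for Vertex Cover. Hardt and Moitra [16] connected subspace recovery with small set expansion. Our reduction starts from a theorem of Manurangsi [17].

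## B Proofs

### B.1 Proof of Theorem 1

Choose a rational $g\ne0$ with $1+g\in\mathcal I$. Given pairs of vectors $(y_j,y_j')$, define
$$w_j=(y_j-y_j')/g,\qquad f(W)=\tfrac12\big\|W-W_0-[y_1,\dots,y_k]\big\|^2.$$
For $W=W_0\operatorname{diag}(\gamma)+L$ and $t_j=(\gamma_j-1)/g$, we have
$$2\mathcal E(W)=\|P(t)-L\|^2,\qquad\text{where column }j\text{ of }P(t)\text{ is }(1-t_j)y_j+t_jy_j'.\tag{2}$$
The values $t_j\in\{0,1\}$ correspond to gains in $\mathcal I$.

#### Part (a)

Given a graph on $n$ vertices, take the pair $(e_a,e_b)$ for each edge $\{a,b\}$. If there is a vertex cover of size $r$, choosing a covering endpoint for each edge shows that $\mathrm{OPT}_r=0$.

Conversely, suppose $\|P(t)-L\|^2<1/(8n^2)$. Let $\bar e_v$ be the projection of $e_v$ onto $(\operatorname{range}L)^\perp$. Choose a basis $\{\bar e_v:v\in J\}$ of this space in which every $\bar e_v$ has coefficients of absolute value at most two. Such a basis is a barycentric spanner [18]. Exchanges find it in polynomial time, since a larger coefficient allows an exchange that doubles the volume.

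Let $\Pi:\mathbb R^n\to\mathbb R^J$ send $e_v$ to its coefficient vector. This map annihilates the range of $L$, is the identity on $\mathbb R^J$, and has norm at most $2n$. An edge $\{a,b\}\subset J$, indexed by $j$, would give
$$2n\,\|P(t)-L\|\ge\|(1-t_j)e_a+t_je_b\|\ge1/\sqrt2,$$
a contradiction. So the complement of $J$ is a vertex cover, and its size is $\operatorname{rank}L$.

Run the assumed algorithm for each $r\le n$, with $\delta=1/(32n^2)$. If the optimal cover has size $r^*$, this finds a cover of size at most $cr^*+1$. Covers of bounded size can be found by enumeration, so we obtain a constant factor below two. ∎

#### Part (b)

We use the following theorem of Manurangsi [17], stated for the bipartite complement of his graph. Under SSEH, for every $\theta>0$, it is NP-hard to distinguish the following two cases for a bipartite graph with $n$ vertices on each side:

- Some left set and some right set, each of size at least $(\frac12-\theta)n$, have no edge between them.
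- Every left set and every right set of size at least $\theta n$ are joined by an edge.

**Step 1: changing the density.** Let $\mu\in(0,1)$ be a multiple of $2^{-m}$, and let $\zeta>0$. We claim that it is hard to distinguish the following cases, with $N$ vertices on each side:

- **Yes.** Some set of at least $(\mu-\zeta)N$ left vertices has at most $(\mu+\zeta)N$ neighbors.
- **No.** Every set of at least $\zeta N$ left vertices has more than $(1-\zeta)N$ neighbors.

Take $\theta=\zeta/m$ and $n\ge1/\theta$. Form the graph on $m$-tuples in which two tuples are adjacent when they are adjacent in every coordinate. Thus $N=n^m$.

In the first case, shrink the two sets so that their densities lie in $[\frac12-\theta,\frac12]$. Label a left vertex $1$ if it is inside its set, and a right vertex $1$ if it is outside its set. Label all other vertices $0$. Along any edge, the left label is at most the right label.

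Read the labels of a tuple as an $m$-bit integer. Left tuples of value at least $(1-\mu)2^m$ have only neighbors of value at least $(1-\mu)2^m$. On each side, the value of a random tuple is within total variation $m\theta=\zeta$ of uniform. This gives Yes.

In the second case, we show by induction on $m$ that two sets of tuples of density at least $m\theta$ are joined by an edge. In each set, the first coordinates whose fibers have density at least $(m-1)\theta$ themselves have density at least $\theta$. Choose two adjacent such coordinates, and apply the induction hypothesis to their fibers. This gives No.

**Step 2: the instance.** Number the right vertices $1,\dots,N$. Put $q=\lceil N/\zeta\rceil$, $k=Nq$ and $\Theta=kq(Nq^N)^N$. For each left vertex $a$ and each $i\in\{1,\dots,q\}$, create a neuron $j=(a,i)$ with
$$x_j=\sum_{b\sim a}i^{\,b}e_b\in\mathbb Z^N,\qquad y_j=(0,e_j),\qquad y_j'=(\Theta x_j,0).$$
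The last two vectors lie in $\mathbb R^N\oplus\mathbb R^k$. All entries have polynomial bit length. By the Vandermonde determinant, any $N$ of the vectors $x_{(a,i)}$ with the same $a$ span the coordinate space of the neighbors of $a$.

Set $r=\lfloor(\mu+\zeta)N\rfloor$. In the Yes case, take $t_j=1$ when $a$ belongs to the distinguished set, and $t_j=0$ otherwise. The columns with $t_j=1$ span at most $r$ dimensions, and every other column has norm one. Hence
$$2\,\mathrm{OPT}_r\le(1-\mu+\zeta)k.\tag{3}$$

**Step 3: the No case.** We show that every real vector $t$ and every $L$ of rank $R\le(1-\zeta)N$ satisfy
$$\|P(t)-L\|^2\ge(1-5\zeta)k.\tag{4}$$
We may assume that the left side is at most $k$. Call a neuron *active* if $|t_j|\ge\zeta$. Call a left vertex *full* if it has at least $N$ active neurons.

Suppose that at least $\zeta N$ vertices are full. The active vectors $x_j$ then span more than $R$ dimensions, so we can choose $R+1\le N$ independent ones. Their matrix has operator norm at most $Nq^N$, and its Gram determinant is a positive integer. Its least singular value is therefore at least $(Nq^N)^{-N}$.

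The corresponding submatrix of the top block of $P(t)$ has
$$\sigma_{R+1}\ge\zeta\Theta(Nq^N)^{-N}>\sqrt k.$$
This contradicts $\|P(t)-L\|^2\le k$.

So fewer than $\zeta N$ vertices are full, and at most $\zeta Nq+N^2\le2\zeta k$ neurons are active. The bottom block of $P(t)$ is $\operatorname{diag}(1-t_j)$, which has at least $(1-2\zeta)k$ singular values exceeding $1-\zeta$. Since $R\le N\le\zeta k$, the Eckart–Young theorem gives
$$\|P(t)-L\|^2\ge(1-\zeta)^2(1-3\zeta)k\ge(1-5\zeta)k.$$

**Step 4: conclusion.** Let $\rho<c/(c-1)$. Choose a dyadic $\mu$ slightly below $1/c$, and then a small rational $\zeta$, such that
$$c(\mu+\zeta)<1-\zeta,\qquad\rho(1-\mu+\zeta)<1-6\zeta.$$
For large $N$ we have $\lfloor cr\rfloor+1\le(1-\zeta)N$. By (3) and (4), an algorithm with ratio $\rho$ and $\delta=\zeta k/2$ would distinguish Yes from No. ∎

### B.2 Proof of Theorem 2

By (1), any $V\in\mathcal A_R(\mathcal I)$ with $f(V)\le f(W_0)$ satisfies $\|V-W_0\|\le\Delta$. Since $\mathcal A_r(\mathcal I)$ is closed, $\mathrm{OPT}_r$ is attained at some
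$$W^*=W_0\operatorname{diag}(\gamma^*)+L^*,\qquad\|W^*-W_0\|\le\Delta,\qquad\|L^*\|\le\Lambda.$$

Consider one pass of the fitting step, from $W$ to $W^+=Z-YP$. Put $D=2\mathcal E(W)-\|\nabla f(W)\|^2$. Smoothness and (1) give
$$D+\|V-Z\|^2-(1-\alpha)\|V-W\|^2\ \le\ 2\mathcal E(V)\ \le\ D+\|V-Z\|^2.\tag{5}$$
The left inequality holds for $V\in\mathcal A_R(\mathcal I)$, and the right one holds for all $V$. Taking $V=Z$ shows that $D\ge0$.

**Lemma 1 (the fitting step converges).** *In the last pass of each round,*
$$(1-\alpha)\big(\|W^*-W\|^2-\|W^*-W^+\|^2\big)\le\delta.$$

*Proof.* Define the closed convex function
$$h(V)=\min\big\{\tfrac12\|G\|^2:\ V=W_0\operatorname{diag}(\gamma)+(C-I)^{1/2}G,\ \gamma\in\mathcal I^k\big\},$$
with value $+\infty$ when no such representation exists. It vanishes at $W_0$, and its domain lies in $\mathcal A_R(\mathcal I)$.

Consider minimizing $h(V)+\frac12\|V-Z\|^2$. For fixed $\gamma$ this is a ridge regression in $G$, with value $\frac12\sum_j\|p_j\|_Y^2$ and fit $(I-Y)P$. So the minimizer is $W^+$. The objective is 1-strongly convex, and (5) then gives, for every $V$ in the domain of $h$,
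$$(\mathcal E+h)(W^+)\le(\mathcal E+h)(V)+\tfrac{1-\alpha}2\|V-W\|^2-\tfrac12\|V-W^+\|^2.$$

Let $W^\circ$ minimize $\mathcal E+h$. It exists and lies within $\Delta$ of $W_0$, by the sublevel bound above. Taking $V=W^\circ$ shows that each pass multiplies $\|W-W^\circ\|^2$ by at most $1-\alpha$.

In the last pass, therefore, $\|W-W^+\|\le2(1-\alpha)^{(K-1)/2}\Delta$, and both points are within $3\Delta$ of $W^*$. The quantity in the lemma is at most $12\Delta^2e^{-\alpha K/2}\le\delta$. ∎

From now on, $W,Z,\gamma,P,D$ refer to the last pass of a round. Put $F=\|P-[P]_R\|^2$. The matrix $Y$ dominates an orthogonal projection whose kernel has dimension at most $R$. This fact and (5) give
$$F\le S,\qquad 2\mathcal E(\text{candidate})\le D+F.\tag{6}$$

Let $\Gamma=k/(\varepsilon\delta)$, and define
$$M=\Gamma\,Y^{1/2}L^*L^{*\top}Y^{1/2},\qquad Q=I-(I+M)^{-1},\qquad H_j=Y^{1/2}\Omega_jY^{1/2},\qquad H=\sum_jH_j.$$
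The matrix $Q$ is a smoothed projection onto the whitened range of $L^*$. Note that $\operatorname{tr}H\le2S$.

**Lemma 2 (a poor fit aligns the update with $L^*$).** *In every round,*
$$D+(1-\varepsilon/4)S\le2\,\mathrm{OPT}_r+2\delta+\kappa\operatorname{tr}(QH).$$

*Proof.* Let $u_j$ be column $j$ of $L^*$, and put $v_j=u_j+(\gamma_j^*-\gamma_j)w_j$. Column $j$ of $W^*-Z$ is $v_j-p_j$. Column $j$ of $W^*-W^+$ is $v_j-(I-Y)p_j$.

For any vectors $v,p$,
$$\|v-p\|^2-(1-\alpha)\|v-(I-Y)p\|^2\ \ge\ \|p\|_Y^2-2\langle p,v\rangle_Y+\alpha\|v\|_Y^2.$$
Indeed, the difference of the two sides is affine in $\alpha$. It equals $(v-p)^\top(I-Y)(v-p)\ge0$ at $\alpha=1$, and $p^\top Y(I-Y)p\ge0$ at $\alpha=0$.

Apply (5) with $V=W^*$, then Lemma 1, then this inequality in each column. We obtain
$$2\,\mathrm{OPT}_r\ge D+S-\delta-\sum_jb_j,\qquad b_j=2\langle p_j,v_j\rangle_Y-\alpha\|v_j\|_Y^2.\tag{7}$$
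We claim that
$$b_j\le\kappa\operatorname{tr}(QH_j)+\sqrt{s_j/\Gamma}.\tag{8}$$

Drop the index $j$ from vectors and scalars. Optimality of $\gamma$ over $\mathcal I$ gives $(\gamma^*-\gamma)\langle p,w\rangle_Y\le0$, and hence
$$\langle p,v\rangle_Y\le\langle p,u\rangle_Y.$$
If $\langle p,v\rangle_Y\le0$, then $b\le0$ and (8) holds.

Otherwise $u$ and $v$ are nonzero. Put $x=\langle p,v\rangle_Y^2/\|v\|_Y^2$. Then
$$x\le s,\qquad b\le\kappa x,\qquad b\le2\sqrt s\,\|u\|_Y.$$
Since $u$ and $v$ differ by a multiple of $w$, we have $\|u\|_Y^2\le\|v\|_Y^2+\langle w,u\rangle_Y^2/\|w\|_Y^2$. Multiply by $x$ and write $\tilde u=Y^{1/2}u$. This gives
$$x\|\tilde u\|^2\le\langle p,u\rangle_Y^2+s\,\frac{\langle w,u\rangle_Y^2}{\|w\|_Y^2}=\tilde u^\top H_j\tilde u.$$
This is the step that needs the injected noise.

Since $M\succeq\Gamma\tilde u\tilde u^\top$, we have $Q\succeq\Gamma\tilde u\tilde u^\top/(1+\Gamma\|\tilde u\|^2)$. Thus $\operatorname{tr}(QH_j)\ge\vartheta x$, where $\vartheta=\Gamma\|\tilde u\|^2/(1+\Gamma\|\tilde u\|^2)$. Averaging the two bounds on $b$ with weights $\vartheta$ and $1-\vartheta$ gives
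$$b\le\vartheta\kappa x+\frac{2\sqrt s\,\|\tilde u\|}{1+\Gamma\|\tilde u\|^2}\le\kappa\operatorname{tr}(QH_j)+\sqrt{s/\Gamma},$$
which is (8).

Finally, $\sum_j\sqrt{s_j/\Gamma}\le\sqrt{kS/\Gamma}=\sqrt{\varepsilon\delta S}\le\varepsilon S/4+\delta$. Substituting in (7) proves the lemma. ∎

To show that this alignment cannot persist, we use the potential
$$\Phi(C)=\Psi(C)+\frac rR\log\det C,\qquad\Psi(C)=\log\det\big(I+\Gamma L^{*\top}C^{-1}L^*\big).$$
It is nonnegative for $C\succeq I$, and $\Phi(I)\le r\log(1+\Gamma\Lambda^2)\le r\ell$.

**Lemma 3 (decrease of the potential).** *If a round with $S>0$ replaces $C$ by $C^+$, then*
$$\Phi(C^+)\le\Phi(C)-\frac\eta S\Big[\operatorname{tr}(QH)-\frac rR(2S-F)\Big]+3\eta^2.$$

*Proof.* Write $\widehat H=H/S$. Then $\operatorname{tr}\widehat H\le2$ and $C'=C^{1/2}(I+\eta\widehat H)C^{1/2}$.

We have $\Psi(C)=\log\det(C+\Gamma L^*L^{*\top})-\log\det C$. Concavity of $\log\det$ and the bound $\log(1+x)\ge x-x^2/2$ give
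$$\begin{aligned}\Psi(C')-\Psi(C)&=\log\det(I+M+\eta\widehat H)-\log\det(I+M)-\log\det(I+\eta\widehat H)\\&\le\eta\operatorname{tr}\big((I-Q)\widehat H\big)-\eta\operatorname{tr}\widehat H+2\eta^2\\&=-\eta\operatorname{tr}(Q\widehat H)+2\eta^2.\end{aligned}$$

Let $\lambda=\lambda_{R+1}(C')\ge1$. Since $C^+\succeq C'/\lambda$ and $\operatorname{rank}L^*\le r$, we have $\Psi(C^+)\le\Psi(C')+r\log\lambda$. Therefore
$$\Psi(C^+)\le\Psi(C)-\eta\operatorname{tr}(Q\widehat H)+2\eta^2+r\log\lambda.\tag{9}$$

By the definition of the compression step,
$$\log\det C^+=\log\det C'-\sum_{i>R}\log\lambda_i(C')-R\log\lambda.$$
The first term is at most $\log\det C+2\eta$. For the second, $C'\succeq I+(\eta/S)PP^\top$ and $F\le S$ give
$$\sum_{i>R}\log\lambda_i(C')\ge\sum_{i>R}\log\Big(1+\frac{\eta\sigma_i(P)^2}S\Big)\ge\log\Big(1+\frac{\eta F}S\Big)\ge\frac{\eta F}S-\frac{\eta^2}2.$$
Thus
$$\log\det C^+\le\log\det C+\eta\Big(2-\frac FS\Big)+\frac{\eta^2}2-R\log\lambda.\tag{10}$$
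Add $r/R$ times (10) to (9). The terms in $\log\lambda$ cancel, and the lemma follows. ∎

**Completion of the proof.** Some round satisfies
$$\operatorname{tr}(QH)\le\frac rR(2S-F)+\frac{3\varepsilon}{4\kappa}S.\tag{11}$$
If the algorithm stops with $S=0$, both sides vanish in that round. Otherwise, sum Lemma 3 over the $T$ rounds and use
$$3\eta+\frac{r\ell}{\eta T}\le\frac\varepsilon{4\kappa}+\frac\varepsilon{4\kappa}<\frac{3\varepsilon}{4\kappa}.$$

In a round satisfying (11), Lemma 2 gives
$$D+\Big(1-\varepsilon-\frac{2\kappa r}R\Big)S+\frac{\kappa r}RF\le2(\mathrm{OPT}_r+\delta).$$
The coefficient of $S$ is nonnegative, $S\ge F$ and $D\ge0$. Hence
$$\Big(1-\varepsilon-\frac{\kappa r}R\Big)(D+F)\le2(\mathrm{OPT}_r+\delta).$$
By (6), the candidate from this round satisfies the claimed bound. So does $\widehat W$. ∎

### B.3 Proof of Theorem 3

The lower bounds follow from Theorem 1 and [6, 7].

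For $c\ge2$, take $R=\lfloor cr\rfloor+1$. Then $r/R<1/c$ and $1-2r/R\ge1/R$. Apply Theorem 2 with $\kappa=1$ and $\varepsilon=\min(\varepsilon_0,1/R)$, and rescale $\delta$. This gives the ratio $(1-1/c-\varepsilon_0)^{-1}$ for every small $\varepsilon_0>0$, in polynomially many rounds.

It remains to check that polynomially many bits suffice. The excess loss is $\frac12\|X(W-W_{\rm FT})\|^2$ for a rational minimizer $W_{\rm FT}$. Take a rational $LDL^\top$ factorization of $X^\top X$, and approximate the square roots of its nonzero pivots within a factor $1\pm\varepsilon_0$. This changes every excess loss by a factor within $(1\pm\varepsilon_0)^2$. We may therefore assume that $f$ is half the squared distance to a rational target. Then $Z$ is that target, and $\gamma$, $P$ and $C'$ are computed exactly from $C$.

After each round, replace $C^+$ by a matrix $I+BB^\top$, with $B\in\mathbb Q^{d\times R}$, at operator distance at most $\eta^2/(2d)$. Both matrices dominate $I$, so each is at most $e^{\eta^2/(2d)}$ times the other in the semidefinite order. This raises $\Phi$ by at most $\eta^2$. Inequality (11) still follows, because $4\eta+r\ell/(\eta T)<3\varepsilon/4$.

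Throughout the run, $\|C\|_{\rm op}\le e^{3\eta T}$, so $B$ needs only polynomially many bits. Both $B$ and a sufficiently accurate factored approximation of $[P]_R$ come from symmetric eigendecompositions computed to polynomially many bits, which takes polynomial time. ∎

### B.4 Proofs of the propositions and the corollary

**Proposition 1.** Let $J=\{3,\dots,R+2\}$ and $BA=-\frac23\sum_{j\in J}e_je_j^\top$. Choose the magnitudes so that $\gamma_j=3$ on $J$ and $\gamma_j=1$ elsewhere. The resulting weight is $I$, with loss $\frac12$. No denominator vanishes, so the gains are continuous in $(B,A,m,\tau)$ near this point.

For nearby gains $\gamma'$, the matrix $I+e_1e_2^\top-\operatorname{diag}(\gamma')$ is block diagonal. Its $R$ largest singular values are near $2$ and come from the entries indexed by $J$. Its best rank-$R$ approximation therefore leaves the $(1,2)$ entry unfitted. So every nearby parameter has loss at least $\frac12$. ∎

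**Proposition 2.** Write $W-W_0=W_0\operatorname{diag}(\gamma-1)+L$ with $\operatorname{rank}L\le r$. Suppose $|\gamma_j-1|>b$ for $r+1$ indices. Some unit vector $x$ supported on them has $Lx=0$. Then $\|(W-W_0)x\|>\sigma b=\|W-W_0\|_{\rm op}$, which is impossible.

So there are at most $r$ such indices. Reset their gains to one and absorb the change into $L$, which raises its rank by at most $r$. The new gains are bounded, so passing to a subsequence extends the conclusion to the closure.

For sharpness, let $W-I$ be the direct sum of $r$ copies of $e_1e_2^\top+e_2e_3^\top\in\mathbb R^{3\times3}$. With gains $(1,1-x,1)$, each block of $W-\operatorname{diag}(\gamma)$ is
$$\begin{pmatrix}0&1&0\\0&x&1\\0&0&0\end{pmatrix}.$$
Adding $1/x$ to its $(1,3)$ entry gives a matrix of rank one. Letting $x\to-\infty$ shows that $W$ lies in the closure of $\mathcal A_r(\mathbb R)$.

For any gains in $[1-b,1+b]$, rows $1,2$ and columns $2,3$ of each block form a matrix $\left(\begin{smallmatrix}1&0\\x&1\end{smallmatrix}\right)$ with $|x|\le b$. This matrix has determinant one and operator norm at most $1+b$. Hence $\sigma_{2r}(W-\operatorname{diag}(\gamma))\ge1/(1+b)$, which gives the distance bound. ∎

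**Corollary 1.** It suffices to show that every $V\in\mathcal A_r(\mathbb R)$ with $f(V)\le f(W_0)$ lies in $\mathcal A_{2r}(\mathcal I)$, since Theorem 2 then applies with $2r$ in place of $r$. Because the comparators now have unrestricted gains, assumption (1) is understood in this corollary to hold for $V\in\mathcal A_r(\mathbb R)$ as well. It gives $\|V-W_0\|\le\Delta$, and Proposition 2 gives the required inclusion. ∎
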